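# Cuts and Partitions under Many Weak Majorization Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding an $s$–$t$ cut in a digraph with $n$ vertices subject to any number of weak $k$-majorization constraints. It contains the min–max (robust) cut problem with $d$ cost functions. For every fixed $\varepsilon>0$ we give a randomized algorithm which, if the constraints can be met, finds a cut that violates them by a factor $O(n^{\varepsilon}\log 2d)$. Here $d$ is the total number of constrained partial sums. The running time is quasi-polynomial: $n^{O(\log n)}$ times a polynomial in the input size. A factor $n^{o(1)}\log 2d$ is also reached in quasi-polynomial time. The same bounds hold for multicuts in undirected graphs and for weighted correlation clustering. To our knowledge the best previous factor was $O(\sqrt n)$, even with a single constraint at each vertex. The proof rounds a linear relaxation by combining conditioning with majority votes among independent copies of a fractional solution.

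*Keywords:* Majorization; min–max cut; correlation clustering; lift-and-project.

## 1 Introduction

Weak $k$-majorization limits how much of a vector may be concentrated in a few components. For $q_1\ge\dots\ge q_k\ge0$ one writes $y\prec_k q$ if, for each $r\le k$, the $r$ largest components of $y$ add up to at most $q_1+\dots+q_r$. The notion is due to Dahl [6]; see also Dahl and Margot [7]. These papers describe the polyhedron given by one such constraint, and its integer hull. Dahl closes by asking for structural and algorithmic results on network problems to which such constraints are added.

For cuts, a single constraint on the weights of the cut arcs can be met within a logarithmic factor. This follows from the work of Chakrabarty and Swamy [3] and of Chen, Li, Rabani and Zhang [5] on symmetric norms. Diversification in a network often calls for many constraints, however: one for each vertex, region or failure scenario. Much less is then known, even in two well-studied special cases.

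The first is the *min–max cut problem*, in which each of $d$ nonnegative cost functions has a budget; see the survey [1]. Adding up the functions gives the approximation factor $d$. Kasperski and Zieliński [9] showed that the factor $\log^{1-\varepsilon}d$ cannot be achieved in polynomial time unless NP has quasi-polynomial algorithms. For paths in place of cuts, Li, Xu and Zhang [10] obtained a polylogarithmic factor in quasi-polynomial time. We know of no comparable result for cuts.

The second case has one budget at each vertex, bounding the weight of the cut edges incident to it. Charikar, Gupta and Schwartz [4] gave an $O(\sqrt n)$-approximation for the resulting versions of $s$–$t$ cut, multicut and weighted correlation clustering. They also showed that the natural relaxations have gap $\Omega(n)$. See [8] for extensions to other norms. As far as we know, the exponent $1/2$ has not been improved, even in quasi-polynomial time.

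We show that in quasi-polynomial time the exponent can be made arbitrarily small, for arbitrary budgets and hence for arbitrary majorization constraints. In polyhedral terms, for fixed $\varepsilon$ a Sherali–Adams relaxation of order $O(\log n)$ has gap $O(n^\varepsilon\log 2d)$. The result is of interest when there are many constraints; for polylogarithmic $d$ the trivial factor $d$ is better.

Several ingredients are known. The relaxation comes from [14], the removal of global correlation by conditioning from [2, 13], and exponentially distributed shifts from [12]. The new part is a recursion that joins them. After conditioning, a separation problem splits into problems on much smaller vertex sets. Each of these is governed by a conditional distribution that separates only weakly, and a majority vote restores the separation. The vote multiplies the costs, but by far less than the factor by which the sets shrink.

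Section 2 reduces majorization constraints to budgets and states the main theorem. Section 3 introduces the relaxation, and section 4 contains the rounding procedure. Section 5 treats partitions and integer potentials.

**Notation.** $G=(V,E)$ is a digraph with $n\ge2$ vertices; parallel arcs are allowed. For $U\subseteq V$, $E[U]$ is the set of arcs with both ends in $U$ and $\delta^+(U)$ is the set of arcs leaving $U$. An $s$–$t$ cut is a set $S$ with $s\in S$ and $t\notin S$. Paths are directed. We write $c(F)=\sum_{e\in F}c(e)$ and $a^+=\max\{a,0\}$. The incidence vector of $F$ is $\chi^F$, and $b\circ y$ is the componentwise product. All data are rational, and $\log$ has base 2.

## 2 Majorization constraints and budgets

A *majorization constraint* on an arc set $F$ has the form $b\circ\chi^F\prec_k q$, where $b\in\mathbb Q_+^E$, $k\le|E|$ and $q_1>0$. A *budget* $b(F)\le1$ is the special case $k=|E|$, $q=(1,0,\dots,0)$. Conversely, a standard threshold argument (compare [3]) replaces a majorization constraint by $k$ budgets.

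**Lemma 1** *Let $y\in\mathbb R_+^E$. For $r\le k$ put $Q_r=q_1+\dots+q_r$ and*
$$\phi_r(y)=\frac1{Q_r}\sum_{e\in E}\Big(y_e-\frac{Q_r}{r}\Big)^+ .$$
*If $y\prec_k q$, then $\phi_r(y)\le1$ for all $r\le k$. If $\phi_r(y)\le\alpha$ for all $r\le k$, then $y\prec_k(1+\alpha)q$.*

**Proof.** If $y\prec_k q$, fewer than $r$ components exceed $Q_r/r$, and their sum is at most $Q_r$. For the second statement, any $r$ components add up to at most $Q_r+Q_r\phi_r(y)$. $\square$

For $y=b\circ\chi^F$, the number $\phi_r(y)$ is a nonnegative linear cost of $F$. We may therefore work with cost functions $c_1,\dots,c_d\in\mathbb Q_+^E$, each with budget 1.

**Example.** Let $s=v_0,v_1,\dots,v_d=t$, and let $E_j$ consist of $d$ parallel arcs from $v_{j-1}$ to $v_j$. Put $c_j=\chi^{E_j}$. The vector with all components $1/d$ is a convex combination of cuts. It also lies in the integer hull of each budget constraint. Yet every cut exceeds some budget by the factor $d=n-1$. Complete descriptions of the individual constraints are thus not enough.

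Fix an integer $h$ with $1\le h\le\log n$, and define
$$\varepsilon=1/h,\qquad A=(100h)^2,\qquad K=A^{6h}. \tag{1}$$
Then $K^\varepsilon=A^6$. Since $\ln(100h)\le5h$, we also have
$$A\ge64\ln(12K)\ge12\ln(4K^2). \tag{2}$$

**Theorem 2** *Suppose that some $s$–$t$ cut $S^*$ satisfies $c_j(\delta^+(S^*))\le1$ for $j=1,\dots,d$. Then a randomized algorithm finds an $s$–$t$ cut $S$ with*
$$c_j(\delta^+(S))=O\big(h^4\,n^{1/h}\log^2n\,\log(nd)\big)\qquad(j=1,\dots,d).$$
*Its expected running time is $n^{O(K\log n)}$ times a polynomial in the input size. The implied constants are absolute.*

For fixed $h$ the first factor in the running time is $n^{O(\log n)}$. For $h=\lfloor\log\log n/\log\log\log n\rfloor$ and large $n$ we get $K=(\log n)^{O(1)}$. The time is then still quasi-polynomial, and the approximation factor is
$$n^{O(\log\log\log n/\log\log n)}\log 2d. \tag{3}$$
The theorem is proved in the next two sections.

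## 3 Local distributions

A *local distribution* $\mathcal D$ of *order* $R\ge3$ assigns to each $T\subseteq V$ with $|T|\le R$ the distribution of a random vector $X_T\in\{0,1\}^T$. These distributions must agree on common coordinates. We call $\mathcal D$ *$B$-bounded* if
$$\sum_{uv\in E}c_j(uv)\Pr(X_u=1,\,X_v=0,\,X_T=\zeta)\le B\,\Pr(X_T=\zeta) \tag{4}$$
for all $j$, all $T$ with $|T|\le R-2$, and all $\zeta\in\{0,1\}^T$. These conditions form a linear system with $n^{O(R)}$ variables, as in [14].

With $\mathcal D$ we associate
$$p(v)=\Pr(X_v=1),\qquad x(uv)=\Pr(X_u=1,X_v=0),\qquad \rho(u,v)=\Pr(X_u\ne X_v).$$
A prime or superscript on $\mathcal D$ is passed on to $p$, $x$ and $\rho$. The function $\rho$ is a semimetric, and $\mathcal B(z,r)$ denotes its closed ball with center $z$ and radius $r$. Clearly $p(u)-p(v)\le x(uv)$ and $|p(u)-p(v)|\le\rho(u,v)$. Taking $T=\emptyset$ in (4) gives $c_j^Tx\le B$.

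Two operations will be used.

- *Conditioning* on an event $X_z=a$ of positive probability has its usual meaning.
- A *vote* among $m$ copies with threshold $\theta$ draws independent copies $X_T^1,\dots,X_T^m$ for each $T$. It puts $Y_v=1$ if $\sum_iX_v^i\ge\theta m$, and $Y_v=0$ otherwise.

**Lemma 3** *Let $\mathcal D$ be $B$-bounded and of order $R\ge4$.*

*(i) Conditioning on $X_z=a$ gives a $B$-bounded local distribution $\mathcal D'$ of order $R-1$, with $x'\le x/\Pr(X_z=a)$. If $a$ is drawn from the distribution of $X_z$, then $\mathbb Ep'=p$ and $\mathbb Ex'=x$.*

*(ii) A vote among $m$ copies gives an $mB$-bounded local distribution $\mathcal D'$ of order $R$, with $x'\le mx$.*

**Proof.** For (i), apply (4) to $T\cup\{z\}$; the other statements are immediate.

For (ii), consistency is clear. If $Y_u=1$ and $Y_v=0$, then some copy has $X^i_u=1$ and $X_v^i=0$, so $x'\le mx$. Now fix $T$ and condition on the values $X_T^i=\zeta^i$ of all copies. These values determine $Y_T$. By independence, the conditional probability of $Y_u=1$, $Y_v=0$ is at most
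$$\sum_i\Pr(X_u=1,X_v=0\mid X_T=\zeta^i).$$
Multiplying by $c_j(uv)$ and summing over the arcs gives at most $mB$. Averaging over the tuples $(\zeta^i)$ that produce a given value of $Y_T$ proves (4). $\square$

If $p(z)>0$, let $\mathcal D^z$ be $\mathcal D$ conditioned on $X_z=1$. Define
$$g_z(v)=p(v)-\rho(v,z).$$
Expanding $\rho$ gives $g_z(v)=2\Pr(X_v=X_z=1)-p(z)$. Hence
$$g_z(v)=2p(z)\,p^z(v)-p(z),\qquad g_z(u)-g_z(v)\le2x(uv). \tag{5}$$
Thus lowering $p$ by the distance from $z$ gives, up to an affine map, the marginals of another bounded local distribution. This is what allows a recursion.

The next lemma sharpens the marginals around a threshold, and then spreads out the vertices whose marginals remain fractional. Its second step is the variance argument of [2, 13].

**Lemma 4** *Let $\mathcal D$ be $B$-bounded and of order $R\ge16K+4$. Let $\emptyset\ne U\subseteq V$, $\theta\in[0,1]$ and $0<w\le1$, and put $m=\lceil32w^{-2}\ln(12K)\rceil$. One can sample an $mB$-bounded local distribution $\mathcal D'$ of order $R-16K$ such that $\mathbb Ex'\le2mx$ and the following always hold.*

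*(i) If $z\in U$ and $1/4\le p'(z)\le3/4$, then at most $|U|/K$ vertices $v\in U$ have $\rho'(v,z)\le1/16$.*

*(ii) The set*
$$W=\{v\in U: p(v)\ge\theta+\tfrac w8,\ p'(v)<\tfrac23\}\ \cup\ \{v\in U: p(v)\le\theta-\tfrac w8,\ p'(v)>\tfrac13\}$$
*has at most $|U|/K$ elements.*

**Proof.** First take a vote among $m$ copies with threshold $\theta$. By Hoeffding's inequality, a vertex with $p(v)\ge\theta+w/8$ gets marginal at least
$$1-e^{-mw^2/32}\ge1-\frac1{12K}.$$
Likewise a vertex with $p(v)\le\theta-w/8$ gets marginal at most $1/(12K)$.

Next, while some $z$ violates (i) for the current distribution, draw $X_z$ and condition on the outcome. Stop after at most $16K$ steps.

Consider $\sum_{v\in U}\operatorname{Var}(X_v)$, which lies in $[0,|U|/4]$. No term increases in expectation during a step. If $v$ is within distance $1/16$ of the chosen $z$, its marginal lies in $[3/16,13/16]$, so $\operatorname{Var}(X_v)\ge1/8$. On the other hand,
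$$\mathbb E\operatorname{Var}(X_v\mid X_z)\le\mathbb E(X_v-X_z)^2\le1/16 .$$
Each step therefore lowers the sum by at least $|U|/(16K)$ in expectation. The expected number of steps is thus at most $4K$, and (i) fails at the end with probability at most $1/4$.

The marginals and the vector $x$ are martingales during the conditioning. By Markov's inequality each vertex ends up in $W$ with probability at most $1/(4K)$. So (ii) fails with probability at most $1/4$.

Repeat the experiment until both (i) and (ii) hold. This conditions on an event of probability at least $1/2$, which at most doubles the bound $mx$ on $\mathbb Ex'$. Boundedness follows from Lemma 3. $\square$

## 4 Blocking the crossing paths

A *task* is a triple $\mathcal T=(U,\mathcal D,I)$. Here $U\subseteq V$, $\mathcal D$ is a local distribution with a specified bound $B\ge1$, and $I=[a,a+w]$ is an interval of length $w>0$. A *crossing* of $\mathcal T$ is a path within $U$ from a vertex with $p\ge a+w$ to a vertex with $p\le a$. We look for a cheap arc set that meets every crossing.

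Tasks without crossings are always discarded, so we may assume $|U|\ge2$ and $I\subseteq[0,1]$. Put
$$\omega=\frac{|U|^\varepsilon}{w^2},\qquad \Phi_j(\mathcal T)=\omega\sum_{e\in E[U]}c_j(e)x(e).$$
We call $\omega$ the *weight*, $\Phi_j(\mathcal T)$ the *$j$'th mass* and $\omega B$ the *height* of the task. No mass exceeds the height. The mass of a family of tasks is the sum of the masses of its members.

The plan is to delete some arcs and replace a task by tasks on smaller sets. The expected masses will decrease, which bounds the expected costs. The heights will not increase, which gives concentration for all $d$ costs at once.

### 4.1 Upper envelopes

A path that descends across a level of the maximum of several functions also descends across that level for one of them, in a region where that function is almost the largest.

**Lemma 5** *Let $f_1,\dots,f_N:U\to\mathbb R$, $f=\max_if_i$, $\theta\in\mathbb R$ and $\eta>0$. Let $P$ be a path within $U$ from a vertex with $f\ge\theta+\eta$ to a vertex with $f\le\theta$. Assume that no $f_i$ drops by more than $\eta$ along an arc of $P$. Then for some $i$ there is a subpath of $P$ from a vertex with $f_i\ge\theta+\eta$ to a vertex with $f_i\le\theta$, all of whose vertices satisfy*
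$$\theta-\eta\le f_i\le f\le\theta+2\eta .$$
*In particular $f_i\ge f-3\eta$ on this subpath.*

**Proof.** Let $u$ be the last vertex of $P$ with $f(u)\ge\theta+\eta$. It has a successor, and $f$ drops by at most $\eta$ along each arc. So $f\le\theta+2\eta$ from $u$ onwards. Choose $i$ with $f_i(u)=f(u)$, and follow $P$ from $u$ to the first vertex with $f_i\le\theta$. Such a vertex exists because $f_i\le f$. On this subpath $f_i\ge\theta-\eta$. $\square$

Random shifts ensure that few functions are almost the largest at any vertex. The argument is that of Miller, Peng, Vladu and Xu [12]. Put $\nu_0=\lceil3\ln(4n)\rceil$.

**Lemma 6** *Let $\varphi_z:U\to\mathbb R$ for $z\in Z$, where $1\le|Z|\le J$, and let $\sigma>0$. One can sample numbers $\xi_z\in[0,\sigma\ln(4J)]$ such that*
$$\nu(v)=\big|\{z:\ \varphi_z(v)+\xi_z\ge\max_{z'}(\varphi_{z'}(v)+\xi_{z'})-\sigma\}\big|$$
*satisfies $\mathbb E\nu(v)\le6$ and $\nu(v)\le\nu_0$ for all $v\in U$.*

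**Proof.** First let the $\xi_z$ be independent and exponential with mean $\sigma$. Fix $v$ and $i<|Z|$. Condition on the $(i+1)$'th largest value $y$ among the numbers $\varphi_z(v)+\xi_z$, and on the set of indices of the $i$ larger values. By memorylessness, each of these $i$ values exceeds $y+\sigma$ with probability at least $1/e$, independently. If one of them does, then $\nu(v)\le i$. Hence
$$\Pr(\nu(v)>i)\le(1-1/e)^i\qquad\text{and}\qquad\mathbb E\nu(v)\le e.$$

The probability that some $\nu(v)$ exceeds $\nu_0$ is at most $1/4$. So is the probability that some $\xi_z$ exceeds $\sigma\ln(4J)$. Resampling until neither event occurs at most doubles $\mathbb E\nu(v)$. $\square$

### 4.2 The reduction step

**Proposition 7** *Let $\mathcal T=(U,\mathcal D,I)$ be a task of height at most $H$, with $\mathcal D$ of order $R\ge16K+4$. One can sample a set $F\subseteq E[U]$ and a family $\mathcal C$ of tasks with the following properties.*

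*(i) Every crossing of $\mathcal T$ meets $F$ or contains a crossing of a task in $\mathcal C$.*

*(ii) Every task in $\mathcal C$ has at most $|U|/K$ vertices, height at most $H$, and a distribution of order at least $R-16K-1$.*

*(iii) For all $j$, $\ \mathbb E\,\Phi_j(\mathcal C)\le\frac12\Phi_j(\mathcal T)$ and $\Phi_j(\mathcal C)\le\nu_0H$.*

*(iv) For all $j$, $\ \mathbb E\,c_j(F)\le3A^2\Phi_j(\mathcal T)$ and $c_j(F)\le3A^2H$.*

**Proof.** Let $I=[a,a+w]$, and let $\omega$ and $B$ be the weight and the bound of $\mathcal T$. Apply Lemma 4 with $\theta=a+w/2$ to obtain $m$, $\mathcal D'$ and $W$. By (2) we have $m\le Aw^{-2}$, so
$$|U|^\varepsilon m\le A\omega. \tag{6}$$
Define
$$F=\Big\{e\in E[U]:\ x(e)>\frac w8\ \text{ or }\ x'(e)>\frac1{A|U|^\varepsilon}\Big\}.$$
On $E[U]$ we have $\chi^F\le8\omega x+A|U|^\varepsilon x'$. Property (iv) now follows from (6), $\mathbb Ex'\le2mx$ and $c_j^Tx'\le mB$.

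It remains to construct $\mathcal C$. We call a path *free* if it avoids $F$. The first two members of $\mathcal C$ are
$$\big(W,\mathcal D,[a+\tfrac34w,\ a+w]\big)\qquad\text{and}\qquad\big(W,\mathcal D,[a,\ a+\tfrac14w]\big). \tag{7}$$

*Claim 1: A free crossing $P$ of $\mathcal T$ contains a crossing of one of the tasks (7) or of $(U,\mathcal D',[1/3,2/3])$.*

Let $P_1$ be the initial part of $P$, up to the first vertex with $p\le a+3w/4$. Let $P_2$ be the final part, from the last vertex with $p\ge a+w/4$. Along each arc of $P$ the function $p$ drops by at most $w/8$. Therefore $p\ge\theta+w/8$ on $P_1$ and $p\le\theta-w/8$ on $P_2$. In particular $P_1$ ends before $P_2$ begins.

If $P_1$ or $P_2$ lies within $W$, it is a crossing of a task in (7). Otherwise $P_1$ has a vertex with $p'\ge2/3$ and $P_2$ has a vertex with $p'\le1/3$. This proves Claim 1.

From now on, balls and the functions $g_z$ refer to $\mathcal D'$. Put
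$$w_i=A^{-2^i},\qquad K_i=K^{2^i}\qquad(i=0,1,\dots).$$
Then $K_i^\varepsilon=w_i^{-6}$, and (2) gives
$$1/w_i\ge2^iA\ge12\ln(4K_{i+1}). \tag{8}$$
We construct auxiliary tasks $\mathcal A_i=(U_i,\mathcal D',I_i)$, which are not put into $\mathcal C$. The interval $I_i$ has length $w_i$, the sets satisfy $U_0\supseteq U_1\supseteq\cdots$, and
$$|\mathcal B(z,w_i)\cap U_i|\le|U|/K_i\qquad\text{for all }z\in U_i. \tag{9}$$

To begin, let
$$U_0=\{v\in U:\ 1/4\le p'(v)\le3/4\},\qquad I_0=[1/2,\ 1/2+w_0].$$
Then (9) holds by Lemma 4(i). Apply Lemma 5 to the single function $p'$, with level $1/2$ and $\eta=w_0$. It shows that every free crossing of $(U,\mathcal D',[1/3,2/3])$ contains a crossing of $\mathcal A_0$.

Suppose that $\mathcal A_i$ has been constructed. If $U_i$ is empty we stop. Otherwise (9) implies $K_i\le|U|$, since a ball contains its center. The construction therefore ends after finitely many stages.

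For stage $i$, write $I_i=[a_i,a_i+w_i]$ and put
$$\eta=w_{i+1}=w_i^2,\qquad J=K_{i+1},\qquad \theta_i=a_i+w_i/2 .$$
Note that $9\eta\le w_i/4$. Since $|U|^\varepsilon\ge K_i^\varepsilon=w_i^{-6}$, every arc of $E[U]\setminus F$ has $x'\le\eta/2$.

Call $v\in U_i$ *crowded* if $|\mathcal B(v,\eta)\cap U_i|>|U|/J$. Let $Z$ be a maximal set of crowded vertices for which the sets $\mathcal B(z,\eta)\cap U_i$ are pairwise disjoint. Then $|Z|<J$, and every crowded vertex is within distance $2\eta$ of $Z$.

If $Z\ne\emptyset$, apply Lemma 6 on $U_i$ to the functions $g_z$, $z\in Z$, with $\sigma=3\eta$. By (8) the shifts satisfy $0\le\xi_z\le w_i/4$. Define on $U_i$
$$f_z=g_z+\xi_z\quad(z\in Z),\qquad f_*=p'-6\eta,\qquad f=\max\big\{f_*,\ \max_{z\in Z}f_z\big\},$$
and put
$$U_{i,z}=\{v\in U_i: f_z(v)\ge f(v)-3\eta\},\qquad U_{i+1}=\{v\in U_i: f_*(v)\ge f(v)-3\eta\}.$$
Let $I_{i+1}=[\theta_i+6\eta,\ \theta_i+7\eta]$. This defines $\mathcal A_{i+1}$.

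A crowded vertex $v$ has $f(v)\ge p'(v)-2\eta=f_*(v)+4\eta$, so it does not belong to $U_{i+1}$. Thus (9) holds for $i+1$.

By (5), $f_z$ is an increasing affine function of the marginal of $(\mathcal D')^z$, with slope $2p'(z)\le2$. The preimage of $[\theta_i,\theta_i+\eta]$ under this affine map therefore contains an interval $I_{i,z}$ of length $\eta/2$. We add to $\mathcal C$ the tasks
$$\big(U_{i,z},\ (\mathcal D')^z,\ I_{i,z}\big)\qquad(z\in Z). \tag{10}$$

*Claim 2: A free crossing of $\mathcal A_i$ contains a crossing of $\mathcal A_{i+1}$ or of one of the tasks (10).*

We have $p'-6\eta\le f\le p'+w_i/4$. So the crossing starts at a vertex with $f\ge a_i+w_i-6\eta\ge\theta_i+\eta$ and ends at a vertex with $f\le a_i+w_i/4\le\theta_i$. By (5), none of the functions $f_z$, $f_*$ drops by more than $2x'(e)\le\eta$ along an arc $e$ of the crossing. Claim 2 now follows from Lemma 5.

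The last auxiliary task has no vertices. Claims 1 and 2 therefore prove (i).

We turn to (ii). If $v\in U_{i,z}$, then $f_z(v)\ge f_*(v)-3\eta$, which gives
$$\rho'(v,z)\le\xi_z+9\eta\le w_i .$$
Hence $|U_{i,z}|\le|U|/K_i$ by (9). The weight of a task in (10) is thus at most
$$|U|^\varepsilon w_i^6\cdot4w_i^{-4}=4|U|^\varepsilon w_i^2. \tag{11}$$
Its distribution is $mB$-bounded, so by (6) its height is at most $4Aw_i^2\,\omega B\le H$. Each task in (7) has at most $|U|/K$ vertices, weight at most $16A^{-6}\omega$, and bound $B$. The statement on the orders follows from Lemmas 3 and 4. This proves (ii).

Finally we prove (iii). Let $\nu_i(u)$ be the number of sets $U_{i,z}$ that contain $u$. By Lemma 6 it is at most $\nu_0$, and its expectation, given $\mathcal D'$ and the earlier stages, is at most 6. Since $p'(z)\ge1/4$, the arc vector of $(\mathcal D')^z$ is at most $4x'$. With (11) this gives
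$$\Phi_j(\mathcal C)\le32A^{-6}\,\Phi_j(\mathcal T)+16\,|U|^\varepsilon\sum_iw_i^2\sum_{uv\in E[U]}\nu_i(u)\,c_j(uv)\,x'(uv).$$
Now use $\sum_iw_i^2\le2A^{-2}$ and (6). From $\mathbb Ex'\le2mx$ we get
$$\mathbb E\,\Phi_j(\mathcal C)\le(32A^{-6}+384A^{-1})\,\Phi_j(\mathcal T).$$
From $c_j^Tx'\le mB$ we get
$$\Phi_j(\mathcal C)\le(32A^{-6}+32\nu_0A^{-1})\,H .$$
As $A\ge10^4$, property (iii) follows. $\square$

### 4.3 Iterating the reduction

Put $D=\lceil\log n\rceil$ and $R_0=(16K+1)D+3$.

**Proposition 8** *Consider $n^{O(1)}$ tasks whose distributions have order $R_0$. Let $H=n^{O(1)}$ be an upper bound on all their heights and on each mass $\Phi_j$ of the whole family. Then one can find an arc set $F$ that meets every crossing of every task and satisfies*
$$c_j(F)\le21A^2D\,\nu_0\,H\log(4dD)\qquad(j=1,\dots,d).$$
*The expected running time is $n^{O(R_0)}$ times a polynomial in the encoding length of the data.*

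**Proof.** Apply Proposition 7 independently to all tasks. Then do the same with all the resulting tasks, and so on. The vertex sets shrink by the factor $K$ in each generation, so no task remains after $D$ generations. The order $R_0$ suffices for all these steps, and no height ever exceeds $H$. By Proposition 7(i), the union $F$ of all deleted sets meets every original crossing.

We use the following form of Chernoff's bound. Let $Y$ be a sum of independent variables with values in $[0,M]$. Since $2^y\le1+y$ on $[0,1]$, we have $\mathbb E\,2^{Y/M}\le e^{\mathbb EY/M}$. Hence
$$\Pr\big(Y>\tfrac32\,\mathbb EY+M\lambda\big)\le2^{-\lambda}. \tag{12}$$

Take $\lambda=\log(4dD)$. Let $\Phi_j$ and $\Phi_j^{\rm next}$ be the masses of two consecutive generations, and let $F'$ be the set deleted in between. Conditionally on the past, (12) and Proposition 7 show that each of the inequalities
$$\Phi_j^{\rm next}\le\tfrac34\Phi_j+\nu_0H\lambda,\qquad c_j(F')\le\tfrac92A^2\Phi_j+3A^2H\lambda$$
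fails with probability at most $1/(4dD)$. There are at most $2dD$ such inequalities, so with probability at least $1/2$ all of them hold.

In that case induction gives $\Phi_j\le4\nu_0H\lambda$ in every generation. Then $c_j(F')\le21A^2\nu_0H\lambda$, and summing over the generations gives the stated bound. The bound can be checked, and we repeat the procedure until it holds.

It remains to estimate the time. Each task produces $n^{O(1)}$ new tasks, so there are $n^{O(D)}$ in all. A distribution is a table with $n^{O(R_0)}$ entries. Each vote has $m\le mB\le AH=n^{O(1)}$. It is computed for each $T$ by convolution over the $(m+1)^{|T|}$ possible vectors of vote counts.

Write each table with a common denominator. Conditioning does not increase this denominator, and a vote raises it to the power $m$. The product of these powers along a line of descent is at most $AH$, because the bound $B$ is multiplied by the same numbers. So the encoding lengths grow only by a factor $n^{O(1)}$. $\square$

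**Proof of Theorem 2.** By linear programming, find a 1-bounded local distribution $\mathcal D$ of order $R_0$ with $p(s)=1$ and $p(t)=0$. One exists, namely the point mass at the incidence vector of $S^*$.

Every $s$–$t$ path is a crossing of the task $(V,\mathcal D,[0,1])$, whose height is $n^\varepsilon$. Apply Proposition 8 with $H=n^\varepsilon$. Let $S$ be the set of vertices that can be reached from $s$ without using $F$. Then $t\notin S$ and $\delta^+(S)\subseteq F$. Since $A^2=O(h^4)$ and $D\nu_0=O(\log^2n)$, the theorem follows. $\square$

The proof uses only the feasibility of the linear system. It therefore also bounds the gap of the relaxation of order $R_0$.

## 5 Partitions and integer potentials

In this section $\alpha$ denotes a factor of the form $n^{1/h}(\log 2n)^{O(1)}\log 2d$. All algorithms have the expected running time given in Theorem 2.

Let $c_j^+$ and $c_j^-$, for $j=1,\dots,d$, be nonnegative functions on the unordered pairs of vertices. The $j$'th cost of a partition of $V$ is the sum of $c_j^+$ over the pairs it separates plus the sum of $c_j^-$ over the pairs it keeps together. We are also given a list, possibly empty, of *terminal pairs*. This model includes undirected multicut, multiway cut and weighted correlation clustering.

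**Theorem 9** *Suppose that some partition separates all terminal pairs and has all $d$ costs at most 1. Then one can find a partition that separates all terminal pairs and has all $d$ costs at most $\alpha$.*

**Proof.** Let $G$ be the complete digraph on $V$, and give both arcs of a pair the costs $c_j^+$. Find a 1-bounded local distribution $\mathcal D$ of order $R_0+1$ such that
$$p\equiv\tfrac12,\qquad\rho\le\tfrac12,\qquad\sum_{\{u,v\}}c_j^-(uv)\,(1-2\rho(u,v))\le1\quad(j=1,\dots,d), \tag{13}$$
and such that $\rho=1/2$ on the terminal pairs. These conditions are linear. They are met by giving each class of the assumed partition an independent uniform label in $\{0,1\}$.

We use Matoušek's version [11] of Bourgain's embedding theorem. For any semimetric $\rho$ on $n$ points one can find, in expected polynomial time, $O(\log^2n)$ real 1-Lipschitz functions such that any two points $u,v$ differ by $\Omega(\rho(u,v)/\log n)$ under at least one of them. After translation our functions take values in $[0,1]$. Choose $\gamma=\Omega(1/\log n)$, $\gamma\le1$, so that every pair with $\rho\ge1/4$ differs by at least $4\gamma$ under one of the functions. Put $\eta=\gamma/(3\ln(4n))$.

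Let $\psi$ be one of these functions. The Lipschitz property gives $\psi(v)=\max_{z\in V}(\psi(z)-\rho(v,z))$. Apply Lemma 6 to the $n$ functions in this maximum, with $\sigma=3\eta$, and put
$$f_z(v)=\psi(z)-\rho(v,z)+\xi_z,\qquad f=\max_zf_z,\qquad U_z=\{v: f_z(v)\ge f(v)-3\eta\}.$$
Then $\psi\le f\le\psi+\gamma$. By (5) and (13), $f_z$ differs from $p^z$ by a constant.

For each $z$ and each $\theta\in\gamma\mathbb Z\cap[0,1]$, create the task on $U_z$ with distribution $\mathcal D^z$ whose interval corresponds to $\theta\le f_z\le\theta+\eta$. Do this for every $\psi$. Each task has height at most $n^\varepsilon\eta^{-2}$, and $x^z\le2x$. Every vertex lies in $O(\nu_0\gamma^{-1}\log^2n)$ tasks. So Proposition 8 applies with $H=n^\varepsilon(\log2n)^{O(1)}$.

Let $F$ be the resulting arc set together with all arcs for which $x>\eta/2$. The latter add at most $2/\eta$ to each cost. Our partition consists of the components of the graph formed by the pairs with neither arc in $F$. Its $c_j^+$-cost is at most $c_j^+(F)$.

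Suppose that $u$ and $v$ lie in one component and $\rho(u,v)\ge1/4$. After exchanging them if necessary, $\psi(u)\ge\psi(v)+4\gamma$ for some $\psi$. Choose $\theta\in\gamma\mathbb Z$ with $\psi(v)+\gamma\le\theta<\psi(v)+2\gamma$. Then $f(u)\ge\theta+\eta$ and $f(v)\le\theta$. By (5) and Lemma 5, a path from $u$ to $v$ that avoids $F$ contains a crossing of one of our tasks. This is impossible.

Hence every pair that is kept together has $\rho<1/4$. All terminal pairs are therefore separated, and by (13) the $c_j^-$-cost is at most 2. $\square$

With one cost function for each vertex, Theorems 2 and 9 give the factors $O(n^{\varepsilon})$, for any fixed $\varepsilon>0$, and $n^{o(1)}$ for the min–max disagreement and cut problems of [4], in quasi-polynomial time. The optimal value is located by binary search on the feasibility of the linear system.

We now return to majorization. Below, $d$ is the sum of the parameters $k_i$ of the constraints.

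**Corollary 10** *Let constraints $b^i\circ y\prec_{k_i}q^i$, $i=1,\dots,M$, be given. Let $y$ range over one of the following sets:*

*(a) the incidence vectors of $s$–$t$ cuts in a digraph;*

*(b) the incidence vectors of multicuts for given terminal pairs in an undirected graph;*

*(c) the vectors $y_{uv}=(\pi_u-\pi_v)^+$, $uv\in E$, where $\pi\in\{0,\dots,N\}^V$ satisfies a given system of inequalities $\pi_u-\pi_v\le a_{uv}$ with integers $|a_{uv}|\le N$.*

*If some $y$ in the set satisfies all the constraints, then one can find a $y$ in the set with $b^i\circ y\prec_{k_i}\alpha q^i$ for all $i$. In case (c), $n$ is replaced by $nN+2$, both in $\alpha$ and in the running time.*

**Proof.** Cases (a) and (b) follow from Lemma 1 and Theorems 2 and 9.

For (c) we use the usual layered digraph. Its vertices are $s$, $t$ and the pairs $(v,l)$ with $1\le l\le N$. We read $(v,l)$ as $s$ for $l\le0$ and as $t$ for $l>N$. The vectors $\pi$ correspond to the $s$–$t$ cuts $S$ that are left by no arc $((v,l+1),(v,l))$, through the rule that $(v,l)\in S$ exactly when $\pi_v\ge l$.

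For an integer $a$, exactly $(\pi_u-\pi_v-a)^+$ of the arcs $((u,l+a),(v,l))$, $1\le l\le N-a$, leave $S$. The correspondence and the given inequalities thus forbid certain arcs in the cut. We enforce this by one further budget, in which each forbidden arc costs more than the approximation factor.

Finally, let $\tau=a+\beta\ge0$ with $a$ an integer and $0\le\beta<1$. For integers $\Delta$,
$$(\Delta^+-\tau)^+=(1-\beta)(\Delta-a)^++\beta(\Delta-a-1)^+ .$$
So every function $\phi_r(b^i\circ y)$ of Lemma 1 is a nonnegative cut cost in the layered digraph, and Theorem 2 applies. $\square$

A nonnegative linear objective in $y$ can be included as one more budget. It is then approximated within the same factor.

## 6 Conclusions

We have shown that any feasible system of weak $k$-majorization constraints on a directed $s$–$t$ cut or an undirected multicut can be met within the factor (3) in randomized quasi-polynomial time. For polynomially many constraints this factor is $n^{o(1)}$. Consequently, unless NP has randomized quasi-polynomial algorithms, these problems are not NP-hard to approximate within any fixed power of $n$. The same holds for weighted min–max correlation clustering.

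Two questions remain open. Our algorithm does not run in polynomial time, because it conditions on a logarithmic number of adaptively chosen vertices, and we do not know whether the factor $n^\varepsilon$ can be reached in polynomial time. There is also a wide gap between (3) and the nearly logarithmic lower bound of [9]. A polylogarithmic factor by the present method would require a substitute for the vote that does not multiply the bound $B$.

## References

[1] Aissi, H., Bazgan, C. and Vanderpooten, D., Min–max and min–max regret versions of combinatorial optimization problems: a survey, *European Journal of Operational Research* 197 (2009) 427–438.

[2] Barak, B., Raghavendra, P. and Steurer, D., Rounding semidefinite programming hierarchies via global correlation, *Proc. FOCS*, 2011.

[3] Chakrabarty, D. and Swamy, C., Approximation algorithms for minimum norm and ordered optimization problems, *Proc. STOC*, 2019.

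[4] Charikar, M., Gupta, N. and Schwartz, R., Local guarantees in graph cuts and clustering, *Proc. IPCO*, 2017.

[5] Chen, K., Li, J., Rabani, Y. and Zhang, Y., New results on a general class of minimum norm optimization problems, arXiv:2504.13489, 2025.

[6] Dahl, G., *Polyhedra and optimization in connection with a weak majorization ordering*, Preprint 10, Department of Informatics, University of Oslo, 1994.

[7] Dahl, G. and Margot, F., Weak $k$-majorization and polyhedra, *Mathematical Programming* 81 (1998) 37–53.

[8] Kalhan, S., Makarychev, K. and Zhou, T., Correlation clustering with local objectives, *Proc. NeurIPS*, 2019.

[9] Kasperski, A. and Zieliński, P., On the approximability of minmax (regret) network optimization problems, *Information Processing Letters* 109 (2009) 262–266.

[10] Li, S., Xu, C. and Zhang, R., Polylogarithmic approximations for robust $s$–$t$ path, *Proc. ICALP*, 2024.

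[11] Matoušek, J., On the distortion required for embedding finite metric spaces into normed spaces, *Israel Journal of Mathematics* 93 (1996) 333–344.

[12] Miller, G.L., Peng, R., Vladu, A. and Xu, S.C., Improved parallel algorithms for spanners and hopsets, *Proc. SPAA*, 2015.

[13] Raghavendra, P. and Tan, N., Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, 2012.

[14] Sherali, H.D. and Adams, W.P., A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.
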